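\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algname}{\texttt{HALVE-POV}}

\title{The Minimax Regret of Stochastic Linear Bandits\\ with Partially Observed Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit with partially observed actions, the $K$ arms offered in each round lie in an unknown incoherent $m$-dimensional subspace, and each coordinate is visible with probability $p$. Dasarathy, Gattani and Jain proved the regret bound $\widetilde O(m\sqrt T+\kappa m\sqrt T/(p^2\sqrt K)+\kappa^2m/(p^4K))$, where $\kappa$ is a condition number of the action covariance, and asked whether the $\sqrt T/p^2$ term is necessary. We show that it is not. Under the same assumptions, we give a polynomial-time algorithm with regret $\widetilde O(\sqrt{mT}+\min\{\sqrt m/p,\ \kappa^2m/(pK)\})$ that is told neither $m$ nor $\kappa$. Up to logarithms, missingness therefore costs an additive term that does not grow with $T$, however ill-conditioned the covariance is. A sharper form of this bound is matched by a lower bound. For $T\ge m^2$, the two determine the minimax regret up to logarithmic factors, jointly in $T$, $m$, $p$, $K$ and the smallest nonzero covariance eigenvalue.
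\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly picks one of $K$ vectors in $\R^d$ and receives a noisy linear function of its choice. Its regret is the expected reward lost over $T$ rounds by not always picking the best vector on offer. With fully visible vectors, OFUL has regret $\widetilde O(d\sqrt T)$~\cite{aps}, and methods that exploit the finite number of arms achieve $\widetilde O(\sqrt{dT})$~\cite{auer,chu}.

Feature vectors are often incomplete. Dasarathy, Gattani and Jain~\cite{dgj} model this by revealing each coordinate independently with probability $p$, and they assume that the complete vectors are i.i.d.\ in an unknown incoherent subspace of dimension $m$. Their main theorem bounds the regret of their algorithm, \texttt{TOFU-POV}, by
\begin{equation}\label{eq:old}
\widetilde O\Big(m\sqrt T+\frac{\kappa m\sqrt T}{p^2\sqrt K}+\frac{\kappa^2m}{p^4K}\Big).
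\end{equation}
To our knowledge this is the best bound for the model. They leave open whether the middle term is intrinsic, whether $p^{-4}$ can be improved, and what the sharp dependence on $p$ and $K$ is.

Since the visible entries are noiseless, matrix completion suggests that the imputation error should eventually vanish. Two obstacles separate this observation from a sharp bound. First, the action distribution is arbitrary. Some directions may appear too rarely to be completed, and the arms that use them may be the best ones. Second, such arms can be imputed only approximately, and standard bandit algorithms multiply an approximation error by $\sqrt m$. We address the first obstacle by detecting the arms that cannot be completed and giving them separate features. We address the second with an exploration scheme that multiplies the error by logarithmic factors only.

The {\bf main contributions} are as follows. In this list the norm bounds and the noise level are constants.
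\begin{itemize}[leftmargin=1.35em]
\item {\bf Regret guarantee.} Let $\chi\le\kappa^2m$ be the inverse of the smallest nonzero eigenvalue of the normalized action covariance. Our algorithm, \algname{}, has regret $\widetilde O(\sqrt{mT}+\Psi)$ with high probability (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:psi}
\Psi:=\min\Big\{T,\ \sqrt{\frac Tp},\ \frac{\sqrt m}{p},\ \frac1p\sqrt{\frac\chi K},\ \frac{\chi}{pK}\Big\}.
\end{equation}
\item {\bf Efficiency and adaptivity.} The algorithm runs in polynomial time. It is not given the rank, the incoherence parameter or any eigenvalue.
\item {\bf Lower bound.} Up to logarithmic factors, the term $\Psi$ is unavoidable in all five of its regimes, and $\sqrt{mT}$ is unavoidable for $T\ge m^2$ (Theorem~\ref{thm:lower}). The hard instances satisfy every assumption of the upper bound.
\end{itemize}
In our results, $\widetilde O$ hides powers of $\log(dTK/\delta)$, where $\delta$ is the failure probability. As usual for finite-armed bounds, the gain from $m\sqrt T$ to $\sqrt{mT}$ concerns the case where $\log K$ is small compared with $m$.

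\section{Related Work}
\textbf{Bandits with Partially Observable Features.}
From~\cite{dgj} we take the model, the idea of freezing a learned representation during doubling epochs, and a contraction inequality for the misspecification term. Other work treats missing covariates under sparsity~\cite{jang}, noisy features against a Bayesian oracle~\cite{kim23}, features that are never observed~\cite{kim25}, and pretrained imputation~\cite{yzg}. Those results do not cover the present model.

\textbf{Subspace Estimation with Missing Data.}
Exact matrix completion by nuclear norm minimization assumes that both singular spaces are incoherent~\cite{cr,yan}. Here only one of them is. Hardt and Wootters~\cite{hw} reduce the dependence on the condition number by working down the spectrum, and we use the mask-splitting device described there. Kelner et al.~\cite{kllst} complete most of an arbitrary low-rank matrix by repeatedly sampling the residual and discarding heavy rows and columns. Our refinement step uses both of these ideas. Lowering a ridge parameter geometrically comes from spectral sparsification~\cite{klmms}, and testing a masked vector against a subspace is studied in~\cite{brn}. Our application also needs an error bound, free of $m$, for the discarded columns.

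\textbf{Finite-Armed and Misspecified Linear Bandits.}
Phased elimination attains $\widetilde O(\sqrt{dT})$ regret for stochastic contexts~\cite{ryz,zjz}, and our inner learner follows this template. Uniform misspecification $\varepsilon$ in general adds $\varepsilon\sqrt d\,T$ to the regret~\cite{lsw,fgmz}. We avoid the factor $\sqrt d$ because our error is small even after its square is summed over all offered arms.

\section{Problem Setup}
{\bf Actions and rewards.}
Let $T,K\ge2$. Let $\U\in\R^{d\times m}$ have orthonormal columns and span $\cU$. In round $t$, vectors $X_{t,1},\dots,X_{t,K}$ are drawn i.i.d.\ from a fixed distribution on $\cU$. Each comes with an independent mask $\Omega_{t,i}\subseteq[d]$ that contains each coordinate independently with probability $p$. The learner sees the masks and the entries in them, picks $i_t$, and receives $r_t=\ip{X_{t,i_t}}{\theta^\star}+\eta_t$. Here $\theta^\star\in\cU$ and $\|\theta^\star\|\le S$. The noise $\eta_t$ is $R$-sub-Gaussian given everything generated before it. The vectors, masks and learner's coins of a round are independent of all earlier rounds. The regret is
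\[
R_T:=\sum_{t=1}^T\Big(\max_i\ip{X_{t,i}}{\theta^\star}-\ip{X_{t,i_t}}{\theta^\star}\Big).
\]
The following assumptions are those of the main theorem of~\cite{dgj}.

\begin{assumption}[Bounded actions]\label{a1}
$\|X_{t,i}\|\le B_X$ almost surely.
\end{assumption}
\begin{assumption}[Covariance rank]\label{a2}
$\Sigma:=\E X_{t,i}X_{t,i}^\top$ has rank $m$, with nonzero eigenvalues $\bar\lambda\ge\lambda_1\ge\dots\ge\lambda_m$.
\end{assumption}
\begin{assumption}[Incoherence]\label{a3}
Write $\alpha:=\mu^2m/d:=\max_j\|\U_{j,:}\|^2$. Then $p\ge C_\mu\alpha\log(mTK/\delta)$ for a sufficiently large universal constant $C_\mu$.
\end{assumption}

{\bf Conditioning.}
The bound~\eqref{eq:old} uses $\kappa:=B_X\sqrt{\bar\lambda}/(\lambda_m\sqrt m)$. We use $\chi:=B_X^2/\lambda_m$, which satisfies $m\le\chi\le\kappa^2m$. With $\nu:=\min\{pT,m,\chi/K\}$, definition~\eqref{eq:psi} reads $\Psi=\min\{\nu,\sqrt\nu\}/p$.

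{\bf Conventions.}
The learner knows $T,p,\delta,B_X,S,R$. Outside the statement of Theorem~\ref{thm:main} we rescale so that $B_X=S=1$, which replaces $R$ by $R/(SB_X)$. Unmarked norms are Euclidean or spectral, $\|x\|_A^2=x^\top Ax$, and $x_\Omega$ is $x$ with the entries outside $\Omega$ set to zero. The letter $C$ denotes universal constants. For small universal constants $c_0,c_1>0$, set
\[
\delta_0:=c_0\Big(\frac{\delta}{TK}\Big)^6,\quad
L:=\log\frac{4dTK}{\delta_0},\quad
J:=\lceil2\log_2(TK)\rceil\le L,\quad
q:=\frac p4,\quad
\tau^2:=\frac{c_1q}{L^2}.
\]

\section{Our Algorithm: \algname{}}
The algorithm plays arbitrarily for $J$ rounds. For $e=0,1,\dots$ and $t_e:=2^eJ$, epoch $e$ consists of rounds $t_e+1,\dots,\min\{2t_e,T\}$. In each epoch the algorithm does two things.
\begin{enumerate}[leftmargin=1.6em]
\item It builds a feature map from the masked arms of rounds $1,\dots,t_e$ (Sections~\ref{sec:impute}--\ref{sec:features}).
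\item It freezes this map and runs a fresh copy of the elimination procedure of Section~\ref{sec:elim}.
\end{enumerate}

{\bf Mask splitting.}
Each mask $\Omega$ is turned into four independent Bernoulli($q$) masks $\Omega^0,\dots,\Omega^3\subseteq\Omega$. To do so, retain each $j\in\Omega$ with probability $(1-(1-q)^4)/p\le1$. For each retained $j$, draw four Bernoulli($q$) membership bits conditioned on not all being zero.

\subsection{Imputing Actions with a Dictionary}\label{sec:impute}
In place of a basis we maintain a \emph{dictionary}: a matrix $D$ with $d$ rows and at most $TK$ columns, together with a scale $\rho>0$. Write $A:=DD^\top+\rho^2I$. Given $x_\Omega$, let $\hat a$ minimize
\[
g_\Omega(a):=\big(q^{-1}\|(x-Da)_\Omega\|^2+\rho^2\|a\|^2\big)^{1/2}.
\]
The \emph{imputation} of $x$ is $\hat x:=D\hat a$, which is linear in $x$ for fixed $\Omega$. The \emph{score} is $s(x,\Omega):=g_\Omega(\hat a)/\rho$. Let $Q$ be the matrix of left singular vectors of $D$ whose singular values exceed $\rho$.

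\begin{definition}[Accurate dictionary, good mask]
$D$ is \emph{$\rho$-accurate} if $D=F+E$, where the columns of $F$ lie in $\cU$, $\|E\|\le\rho$, and each row of $E$ has norm at most $\sqrt\alpha\rho$. Fix such a decomposition. A mask $\Omega$ is \emph{good} for $D$ if, for all $u\in\cU$ and all $a$,
\[
\tfrac12\|u\|\le q^{-1/2}\|u_\Omega\|\le2\|u\|,\qquad q^{-1/2}\|(Ea)_\Omega\|\le2\rho\|a\|.
\]
\end{definition}

\begin{lemma}[Imputation error]\label{lem:impute}
Let $D$ be $\rho$-accurate. Then $Q$ has at most $m$ columns, and a Bernoulli$(q)$ mask is good with probability at least $1-\delta_0$. For every good mask and every $x\in\cU$:
\begin{enumerate}[label=(\alph*)]
\item $\frac1{12}\|x\|_{A^{-1}}\le s(x,\Omega)\le9\|x\|_{A^{-1}}$;
\item $\|x-\hat x\|\le54\rho\|x\|_{A^{-1}}$ and $\|x-\hat x\|_\infty\le54\sqrt\alpha\rho\|x\|_{A^{-1}}$;
\item $\|x-QQ^\top\hat x\|\le108\rho\|x\|_{A^{-1}}\le108\|x\|$.
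\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:impute}. By (a) and (b), the score tells the learner which arms it can impute well.

\subsection{Refining the Dictionary from Partial Observations}\label{sec:refine}
The procedure \textsc{Refine} takes $(D,\rho)$ and $n$ vectors $x_i$, each seen through masks $\Omega_i^1,\Omega_i^2,\Omega_i^3$. Let $\epsilon:=1/400$.
\begin{enumerate}[leftmargin=1.6em]
\item Impute $\hat x_i$ from $\Omega^1_i$. Form the $d\times n$ matrices $Y,Y'$ with columns
\[
Y_i:=\hat x_i+q^{-1}(x_i-\hat x_i)_{\Omega_i^2},\qquad Y_i':=\hat x_i+q^{-1}(x_i-\hat x_i)_{\Omega_i^3}.
\]
\item Using only $A$ and $Y$, find a matrix $Z$ with $\|Z-A^{-1/2}Y\|\le2\epsilon$ and all column norms at most $13\tau$. This is a convex feasibility problem. Take $Z=0$ if no solution is found.
\item Return $D^+:=[\,D/4,\ \ Y'(Z^\top Z)^{1/2}\,]$ at scale $\rho/2$.
\end{enumerate}

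\begin{lemma}[Halving the scale]\label{lem:refine}
Let $D$ be $\rho$-accurate with at most $TK-n$ columns. Let $x_1,\dots,x_n\in\cU$ be i.i.d.\ and independent of their three masks, with
\[
\|x_i\|_{A^{-1}}\le12\tau\ \text{ almost surely},\qquad n\,\E x_ix_i^\top\preceq8A .
\]
With probability at least $1-8n\delta_0$, the dictionary $D^+$ is $(\rho/2)$-accurate and $n\,\E x_ix_i^\top\preceq8A^+$, where $A^+:=D^+D^{+\top}+\rho^2I/4$.
\end{lemma}
{\bf Proof sketch.}
The matrices $Y$ and $Y'$ are unbiased for the data. Their noise is proportional to the imputation residual, and is a small fraction of $\rho$ in spectral norm. Multiplication by $(Z^\top Z)^{1/2}$ preserves the directions in which the data are large relative to $A$. It also shrinks each row of the noise, because $Z$ has short columns. The block $D/4$ covers the remaining directions. Appendix~\ref{app:refine} gives the proof.

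\subsection{Epoch-wise Surrogate Model}\label{sec:features}
At the start of an epoch with $t=t_e$, form $J$ disjoint batches of $n:=\lfloor tK/J\rfloor$ past arms. Let $D_0$ be the empty dictionary, $\rho_k:=2^{-k}\sqrt n$, and $A_k:=D_kD_k^\top+\rho_k^2I$. An arm \emph{passes test $k$} if its score under $(D_k,\rho_k)$, computed from $\Omega^0$, is at most $\tau$. For $k=0,\dots,J-1$, replace by zero each arm of batch $k$ that fails one of the tests $0,\dots,k$. Then apply \textsc{Refine} to $(D_k,\rho_k)$ and this batch to obtain $D_{k+1}$.

Let $k_0$ be the first index with $\rho_{k_0}\le9/\tau$. Since $\rho_J\le1/(TK)$, we have $k_0\le J$. Let $Q_1$ and $Q_2$ be the matrices $Q$ of $D_{k_0}$ and $D_J$. A new arm receives a class and a feature vector $z$ of dimension at most $2m$.
\begin{itemize}[leftmargin=1.35em]
\item If it fails one of the tests $0,\dots,J$, it is \emph{coarse} (class 1). Impute it from $\Omega^1$ with $D_{k_0}$ and set $z:=(Q_1^\top\hat X,\,0)$.
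\item Otherwise it is \emph{fine} (class 2). Impute it from $\Omega^1$ with $D_J$ and set $z:=(0,\,Q_2^\top\hat X)$.
\end{itemize}
If $\|z\|>109$, reset $z$ to zero. The surrogate parameter is $\vartheta:=(Q_1^\top\theta^\star,Q_2^\top\theta^\star)$, and the misspecification of the arm is $\xi:=\ip X{\theta^\star}-\ip z\vartheta$. Thus $\|\vartheta\|\le2$ and $|\xi|\le110$. With the feature map held fixed, define
\[
\pi_c:=\min\{1,K\,\PP(\text{class }c)\},\qquad
v_c:=K\,\E[\xi^2\one\{\text{class }c\}],\qquad
\zeta:=\sqrt{\pi_1v_1}+\sqrt{\pi_2v_2}.
\]

\begin{lemma}[Surrogate approximation]\label{lem:rep}
With probability at least $1-9JTK\delta_0$, the features have dimension at most $2m$ and
\[
\zeta\le\frac CT+C\min\Big\{\frac{L^2}{\sqrt{pt}},\ \frac{L^4\sqrt m}{pt}\Big\}\,\one\Big\{t<\frac{CL^3\chi}{pK}\Big\}.
\]
\end{lemma}
{\bf Proof sketch.}
Up to logarithms, an arm is coarse with probability at most $m/(pn)$. The mean squared error of the coarse imputation in any one direction is at most $1/(pn)$, with no factor $m$. The geometric mean of these two quantities produces $\sqrt m$. Fine arms have negligible error. See Appendix~\ref{app:rep}.

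\subsection{Eliminating Arms without Amplifying the Error}\label{sec:elim}
An epoch is divided into phases $h=0,1,\dots$, and stops when its rounds run out. Phase $h$ uses a rule that maps each decision set to a nonempty active set $\cA_h\subseteq[K]$, starting from $\cA_0=[K]$. Put $N:=2^h$ and $\bar z_i:=z_i\one\{i\in\cA_h\}$.

The phase has layers $\ell=0,\dots,\lfloor\log_2K\rfloor$. Layer $\ell$ uses a rule that maps each decision set to a list $\cL_\ell\subseteq[K]$ of size $K_\ell:=\lfloor K/2^\ell\rfloor$, starting from $\cL_0=[K]$. It proceeds as follows.
\begin{enumerate}[leftmargin=1.6em]
\item In each of $2N$ rounds $s$, draw an index $i$ uniformly from $\cL_\ell$. Play it if it is active, and otherwise play any active arm. Record $y_s:=\bar z_i$ and the reward $r_s$.
\item Set
\[
W:=I+\sum_{s\le N}y_sy_s^\top,\quad V:=I+\sum_{s\le2N}y_sy_s^\top,\quad
\hat\vartheta:=V^{-1}\sum_{s\le2N}y_sr_s,\quad w(y):=\min\{1,\|y\|_{W^{-1}}\}.
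\]
\item For any decision set, let $\cL_{\ell+1}$ consist of the $K_{\ell+1}$ indices in $\cL_\ell$ with the largest $w(\bar z_i)$, breaking ties by index. The other indices of $\cL_\ell$ \emph{retire} at this layer. Each receives the width $w_i:=w(\bar z_i)$ and the prediction $f_i$, which is $\ip{\bar z_i}{\hat\vartheta}$ clipped to $[-1,1]$.
\end{enumerate}
Every index retires at exactly one layer. With $\beta:=C_\beta(1+R)\sqrt L$ for a large universal $C_\beta$, the next active set is
\[
\cA_{h+1}:=\Big\{i\in\cA_h:\ f_i\ge\max_{j\in\cA_h}f_j-2\beta\bar w_h\Big\},\qquad \bar w_h:=\max_{j\in\cA_h}w_j .
\]

\begin{theorem}[Regret inside an epoch]\label{thm:epoch}
Fix a feature map as in Section~\ref{sec:features}, of dimension at most $2m$. With probability at least $1-CT^2K\delta_0$, the regret in an epoch of length at most $t\le T$ is at most
\[
C(1+R)L^3\sqrt{mt}+CL^2\zeta t .
\]
\end{theorem}
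{\bf Proof sketch.}
Each arm is predicted by a regression on uniform samples from a list that contains it. The bias is therefore evaluated under the distribution on which it was fitted, where least squares does not enlarge it by more than logarithmic factors. Uniform sampling controls only the average width on a list. This suffices because the arms that retire have at most twice the average width. The proof is in Appendix~\ref{app:epoch}.

\section{Regret Analysis}
\begin{theorem}[\algname{} regret]\label{thm:main}
Fix $\delta\in(0,1)$ and suppose Assumptions~\ref{a1}--\ref{a3} hold. With probability at least $1-\delta$,
\[
R_T\le C(R+SB_X)L^3\sqrt{mT}+C\,SB_XL^7\,\Psi,
\]
where $L=O(\log(dTK/\delta))$ and $\Psi$ is given by~\eqref{eq:psi}. In particular,
\[
R_T\le\widetilde O\Big((R+SB_X)\sqrt{mT}+SB_X\min\Big\{\frac{\sqrt m}p,\ \frac{\kappa^2m}{pK}\Big\}\Big).
\]
The algorithm uses $\mathrm{poly}(d,T,K,L,\log(1/p))$ arithmetic operations and singular value decompositions.
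\end{theorem}

{\bf Interpretation.}
All three terms of~\eqref{eq:old} improve. The first falls from $m\sqrt T$ to $\sqrt{mT}$, and the second disappears. The third falls by a factor $p^3$ and is also capped at $\sqrt m/p$, so the theorem remains informative when $\lambda_m$ is arbitrarily small. For $T\ge1/p^2$ we have $\Psi\le\sqrt{mT}$, and the rate is that of a learner who sees every coordinate.

{\bf Proof sketch.}
We insert Lemma~\ref{lem:rep} into Theorem~\ref{thm:epoch}. Missingness then costs $\widetilde O(\Psi)$ in each of logarithmically many epochs. Appendix~\ref{app:main} has the details.

\section{A Lower Bound: Reward Learning and Missingness}
\begin{theorem}[Lower bound]\label{thm:lower}
Fix $m\ge1$, $K\ge2$, $p\in(0,1]$, $\chi\ge2m$, $\Lambda\ge1$ and $d\ge m\lceil\Lambda/p\rceil$. Let $\mathfrak I$ be the class of rank-$m$ instances in $\R^d$ with $B_X=S=1$, standard Gaussian noise, $\lambda_m\ge1/\chi$ and $p\ge\Lambda\mu^2m/d$. For every policy,
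\begin{enumerate}[label=(\alph*)]
\item $\sup_{\mathfrak I}\E R_T\ge\Psi/(512\Lambda)-1/32$ for all $T$;
\item $\sup_{\mathfrak I}\E R_T\ge\sqrt{mT}/4096$ for $T\ge m^2$.
\end{enumerate}
Hence $\sup_{\mathfrak I}\E R_T\ge c(\sqrt{mT}+\Psi/\Lambda)$ for $T\ge m^2$, with $c>0$ universal.
\end{theorem}

Take $\delta=1/T$ and $\Lambda=C_\mu\log(mT^2K)$. The incoherence condition defining $\mathfrak I$ is then exactly Assumption~\ref{a3}. Since $\Psi$ is nondecreasing in $\chi$, Theorems~\ref{thm:main} and~\ref{thm:lower} give, for $T\ge m^2$,
\[
\inf_{\text{policies}}\ \sup_{\mathfrak I}\ \E R_T=\widetilde\Theta\big(\sqrt{mT}+\Psi\big).
\]

The construction for (a) gives each latent direction its own block of coordinates, with random signs. Until the mask of an arm overlaps that of another arm from the same block, the learner cannot tell the arm from its negative. The proof is in Appendix~\ref{app:lower}.

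The lower bound in~\cite{dgj} contains a term of order $\min\{T,1/(Kp^2)\}$. It does not conflict with Theorem~\ref{thm:main}: its subspace contains a coordinate axis, so $\alpha=1$ and Assumption~\ref{a3} fails.

\section{Discussion}
With exactly low-rank, incoherent actions, the worst-case price of missing coordinates is additive and of order $\sqrt m/p$. We have not optimized the logarithmic factors or the running time, and we do not claim that $\sqrt{mT}$ is sharp for $T<m^2$. Our lower bound uses subspaces near the threshold of Assumption~\ref{a3}. On the subclass where that assumption holds with polynomial slack, the cost may be smaller. Finally, the refinement step relies on noiseless entries, and the approximately low-rank case remains open.

\begin{thebibliography}{99}\small
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
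\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{brn} L. Balzano, B. Recht and R. Nowak. High-dimensional matched subspace detection when data are missing. arXiv:1002.0852, 2010.
\bibitem{cr} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.
\bibitem{chu} W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
\bibitem{dgj} G. Dasarathy, V. Gattani and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.
\bibitem{fgmz} D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
\bibitem{hw} M. Hardt and M. Wootters. Fast matrix completion without the condition number. COLT, 2014.
\bibitem{jang} B. Jang, J. Nepper, M. Chevrette, J. Handelsman and A. Hero. High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165, 2022.
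\bibitem{klmms} M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.
\bibitem{kllst} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. FOCS, 2023.
\bibitem{kim23} J. Kim, S.-Y. Yun, M. Jeong, J. Nam, J. Shin and R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. AISTATS, 2023.
\bibitem{kim25} W. Kim, S. Park, G. Iyengar, A. Zeevi and M. Oh. Linear bandits with partially observable features. ICML, 2025.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{ryz} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
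\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\bibitem{yzg} H. Yan, H. Zhang and Y. Guo. Learning with incomplete context: linear contextual bandits with pretrained imputation. arXiv:2510.09908, 2025.
\bibitem{zjz} Z. Zhang, X. Ji and Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.
\end{thebibliography}

\appendix
\section{Concentration Tools}
\begin{fact}\label{f:chernoff}
Let $H$ be a sum of independent $r\times r$ random matrices $H_i$ with $0\preceq H_i\preceq\Gamma$, for a fixed $\Gamma\succ0$. For $u\ge1$, with probability at least $1-2re^{-u}$,
\[
H\preceq2\,\E H+9u\Gamma\qquad\text{and}\qquad \E H\preceq2H+9u\Gamma .
\]
\end{fact}
\begin{proof}
Add $k=\lceil8u\rceil$ deterministic summands equal to $\Gamma$, and conjugate by $(\E H+k\Gamma)^{-1/2}$. The sum now has mean $I$, and each summand has norm at most $1/k$. By the matrix Chernoff inequality~\cite[Theorem~1.1]{tropp}, its spectrum lies in $[1/2,2]$ except with probability $re^{-k/8}+r(e/4)^k$. Undo the conjugation.
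\end{proof}

\begin{fact}[{Bernstein; \cite[Theorem~1.6]{tropp}}]\label{f:bern}
Let $v_i\in\R^n$ be independent and centered, with $\|v_i\|\le b$ and $\sum_i\E\|v_i\|^2\le\sigma^2$. Then $\|\sum_iv_i\|\le\sigma\sqrt{2u}+bu$ with probability at least $1-(n+1)e^{-u}$.
\end{fact}

Unless stated otherwise, we apply these with $u=L$.

\begin{fact}\label{f:lin}
Let $\varphi:\cU\to\R$ be linear with $|\varphi(x)|\le b\|x\|_{A^{-1}}$ on $\cU$. If a random $x\in\cU$ satisfies $n\,\E xx^\top\preceq cA$, then $\E\varphi(x)^2\le cb^2/n$.
\end{fact}
\begin{proof}
We can write $\varphi(x)=\ip v{A^{-1/2}x}$ with $\|v\|\le b$.
\end{proof}

\section{Imputation Error: Proof of Lemma~\ref{lem:impute}}\label{app:impute}
Since $\operatorname{rank}F\le m$, Weyl's inequality gives $\sigma_{m+1}(D)\le\|E\|\le\rho$. So $Q$ has at most $m$ columns.

{\bf Good masks.}
Take $u=\log(4mTK/\delta_0)$. Assumption~\ref{a3} gives $9u\alpha\le q/2$. Apply Fact~\ref{f:chernoff} to $\sum_{j\in\Omega}\U_{j,:}^\top\U_{j,:}$, whose mean is $qI$, with $\Gamma=\alpha I$. Its spectrum lies in $[q/4,5q/2]$. Apply it also to $\sum_{j\in\Omega}E_{j,:}^\top E_{j,:}$ with $\Gamma=\alpha\rho^2I$. The norm of this sum is at most $5q\rho^2/2$. The total failure probability is at most $2(m+TK)e^{-u}\le\delta_0$.

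{\bf Three comparable objectives.}
Define
\[
g(a):=(\|x-Da\|^2+\rho^2\|a\|^2)^{1/2},\qquad \Phi(a):=\|x-Fa\|+\rho\|a\| .
\]
The ridge regression identity gives $\min g=\rho\|x\|_{A^{-1}}$. We have $x-Da=(x-Fa)-Ea$ with $x-Fa\in\cU$. The triangle inequality then gives $g\le2\Phi$ and $\Phi\le3g$. For a good mask it also gives
\[
g_\Omega(a)\le2\|x-Fa\|+3\rho\|a\|\le3\Phi(a),\qquad
\Phi(a)\le2q^{-1/2}\|(x-Da)_\Omega\|+5\rho\|a\|\le6g_\Omega(a).
\]
Thus $g/12\le g_\Omega\le9g$, which proves (a). It also follows that $\Phi(\hat a)\le54\rho\|x\|_{A^{-1}}$.

Every $u\in\cU$ satisfies $\|u\|_\infty\le\sqrt\alpha\|u\|$. So the decomposition $x-\hat x=(x-F\hat a)-E\hat a$ yields $\|x-\hat x\|\le\Phi(\hat a)$ and $\|x-\hat x\|_\infty\le\sqrt\alpha\,\Phi(\hat a)$. This proves (b). Part (c) follows from $\|(I-QQ^\top)D\hat a\|\le\rho\|\hat a\|\le\Phi(\hat a)$ and $A\succeq\rho^2I$. \qed

\section{Dictionary Refinement: Proof of Lemma~\ref{lem:refine}}\label{app:refine}
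In this appendix, $C$ does not depend on $c_1$ or $C_\mu$. Let $M:=[x_1,\dots,x_n]$, $e_i:=x_i-\hat x_i$, $N:=Y-M$ and $N':=Y'-M$. Write $e_{ji}$ for the $j$th entry of $e_i$. Then $N_{ji}=(q^{-1}\one\{j\in\Omega_i^2\}-1)e_{ji}$, and $N'$ has the same form with $\Omega_i^3$.

{\bf Step 1: residuals.}
If $\Omega_i^1$ is good, Lemma~\ref{lem:impute}(b) gives
\begin{equation}\label{eq:cols}
\|e_i\|\le C\rho\tau,\qquad\|e_i\|_\infty\le C\sqrt\alpha\rho\tau .
\end{equation}
For each fixed good mask, $e_{ji}$ is a linear function of $x_i$. Lemma~\ref{lem:impute}(b) and Fact~\ref{f:lin} therefore give $\E[e_{ji}^2\one\{\Omega_i^1\text{ good}\}]\le C\alpha\rho^2/n$. Apply the scalar case of Fact~\ref{f:chernoff} to each row. Except with probability $(n+1)\delta_0$, all $\Omega_i^1$ are good and
\begin{equation}\label{eq:rows}
\max_j\sum_ie_{ji}^2\le C\alpha\rho^2(1+L\tau^2)\le C\alpha\rho^2 .
\end{equation}

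{\bf Step 2: whitened data.}
Let $\widetilde M:=A^{-1/2}M$, $H:=\widetilde M\widetilde M^\top$ and $\bar H:=\E H\preceq8I$. Apply Fact~\ref{f:chernoff} with $\Gamma=144\tau^2I$. For small $c_1$, except with probability $\delta_0$,
\begin{equation}\label{eq:H}
\|\widetilde M\|^2\le17,\qquad\bar H\preceq2H+\tfrac1{10}I .
\end{equation}
From now on, condition on $(x_i,\Omega_i^1)_{i\le n}$ satisfying \eqref{eq:cols}--\eqref{eq:H}. The entries of $N$ and $N'$ are then independent and centered, with variances at most $e_{ji}^2/q$.

{\bf Step 3: spectral norm of the noise.}
We have $\|N_i\|^2\le\|e_i\|^2+q^{-2}\sum_{j\in\Omega_i^2}e_{ji}^2$. By Fact~\ref{f:chernoff}, the last sum is at most $2q\|e_i\|^2+9L\|e_i\|_\infty^2$ except with probability $\delta_0$. Since $\alpha\le q$, this gives $\|N_i\|^2\le\gamma:=C\rho^2\tau^2L/q$. Moreover, by~\eqref{eq:rows},
\[
\sum_i\E\big[N_iN_i^\top\one\{\|N_i\|^2\le\gamma\}\big]\preceq\sum_i\E N_iN_i^\top\preceq\frac{C\alpha\rho^2}qI .
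\]
Apply Fact~\ref{f:chernoff} to the truncated matrices with $\Gamma=\gamma I$, and repeat the argument for $N'$. Except with probability $2(n+1)\delta_0$,
\begin{equation}\label{eq:noise}
\max\{\|N\|^2,\|N'\|^2\}\le C\rho^2\Big(\frac\alpha q+\frac{\tau^2L^2}q\Big)\le\epsilon^2\rho^2 ,
\end{equation}
provided $C_\mu$ is large and $c_1$ is small.

It follows that $\|\widetilde M-A^{-1/2}Y\|\le\epsilon$. The columns of $\widetilde M$ have norm at most $12\tau$. Hence the feasible set for $Z$ contains a Frobenius ball of radius $\min\{\epsilon,\tau\}$. It lies in the ball of radius $13\tau\sqrt n$, so the ellipsoid method finds a feasible $Z$ in polynomial time. Any feasible $Z$ satisfies
\begin{equation}\label{eq:Z}
\|Z-\widetilde M\|\le3\epsilon,\qquad\|Z\|\le5 .
\end{equation}

{\bf Step 4: accuracy.}
Let $G:=(Z^\top Z)^{1/2}$. It has the same spectral norm and column norms as $Z$, and it is independent of $N'$. Write
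\[
D^+=[F/4,\ MG]+[E/4,\ N'G].
\]
The columns of the first matrix lie in $\cU$. The second has norm at most $\rho/4+5\epsilon\rho\le\rho/2$.

Row $j$ of $N'G$ is $\sum_iN'_{ji}G_{i,:}$. Given $G$, its terms are independent and centered. Each has norm at most $C\sqrt\alpha\rho\tau^2/q$ by~\eqref{eq:cols}, and their total variance is at most $C\alpha\rho^2\tau^2/q$ by~\eqref{eq:rows}. By Fact~\ref{f:bern} and a union bound over $j$, except with probability $\delta_0$, every row of $N'G$ has norm at most
\[
C\sqrt\alpha\rho\big(\tau\sqrt{L/q}+\tau^2L/q\big)\le\sqrt\alpha\rho/4 .
\]
The rows of $E/4$ obey the same bound, so $D^+$ is $(\rho/2)$-accurate.

{\bf Step 5: covariance domination.}
Let $\hat H:=A^{-1/2}Y'Z^\top$. By \eqref{eq:H}--\eqref{eq:Z},
\[
\|\hat H-H\|\le\|A^{-1/2}N'\|\,\|Z\|+\|\widetilde M\|\,\|Z-\widetilde M\|\le20\epsilon=\tfrac1{20}.
\]
The definition of $D^+$ gives $A^{-1/2}A^+A^{-1/2}\succeq I/16+\hat H\hat H^\top$. Fix a unit vector $v$ and let $h:=v^\top\hat Hv$, so that $h^2\le\|\hat H^\top v\|^2$. Using~\eqref{eq:H} and $2h\le4h^2+1/4$,
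\[
v^\top\bar Hv\le2h+\tfrac15\le8\big(h^2+\tfrac1{16}\big)\le8\,v^\top A^{-1/2}A^+A^{-1/2}v .
\]
This is the inequality $n\,\E x_ix_i^\top\preceq8A^+$. The failure probabilities sum to $(3n+5)\delta_0\le8n\delta_0$. \qed

\section{Surrogate Approximation: Proof of Lemma~\ref{lem:rep}}\label{app:rep}
Expectations here are over a fresh arm $X$ and its masks, with the dictionaries fixed. Let $\gamma_k$ be the indicator that $\Omega^0$ is good for $D_0,\dots,D_{k-1}$. Let $\omega_k\le\gamma_k$ indicate that, in addition, the arm passes tests $0,\dots,k-1$. Set $\omega_0=\gamma_0=1$.

{\bf The invariant.}
We claim that, with the stated probability, for all $k\le J$,
\begin{equation}\label{eq:inv}
D_k\text{ is }\rho_k\text{-accurate}\qquad\text{and}\qquad n\,\E[\omega_kXX^\top]\preceq8A_k .
\end{equation}
This holds for $k=0$ because $A_0=nI$. Suppose it holds up to $k<J$, and condition on the earlier batches. In batch $k$, the vectors $x=\omega_{k+1}X$ are i.i.d.\ and independent of the masks $\Omega^1,\Omega^2,\Omega^3$. They satisfy $\|x\|_{A_k^{-1}}\le12\tau$ by Lemma~\ref{lem:impute}(a). They satisfy $n\,\E xx^\top\preceq8A_k$ because $\omega_{k+1}\le\omega_k$. They equal the actual inputs of \textsc{Refine} unless some mask $\Omega^0$ in the batch is bad for one of $D_0,\dots,D_k$, which has probability at most $nJ\delta_0$. Lemma~\ref{lem:refine} now gives~\eqref{eq:inv} for $k+1$. Since $Jn\le TK$, the total failure probability is at most $9JTK\delta_0$.

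Assume~\eqref{eq:inv} from now on. Lemma~\ref{lem:impute} gives the bound on the dimension, and shows that $z$ is not reset when $\Omega^1$ is good for the dictionary used. Since $\gamma_k$ is independent of $X$ and $\E\gamma_k\ge1/2$,
\begin{equation}\label{eq:full}
\omega_k=\gamma_k\ \text{almost surely}\quad\Longrightarrow\quad n\Sigma\preceq16A_k .
\end{equation}
We will also use $n\ge tK/(2J)$, which gives $K\delta_0\le K/(n\tau^2)\le CL^3/(pt)$.

{\bf Error of fine arms.}
If $\Omega^0$ and $\Omega^1$ are good for $D_J$, a fine arm has $|\xi|\le108\cdot12\tau\rho_J\le C/(TK)$ by Lemma~\ref{lem:impute}(a,c). Hence $v_2\le CK((TK)^{-2}+\delta_0)\le C/T^2$.

{\bf Error of coarse arms.}
For $k<k_0$ and a good mask, the score is at most $9/\rho_k<\tau$. Thus $\omega_{k_0}=\gamma_{k_0}$, and~\eqref{eq:full} gives $n\Sigma\preceq16A_{k_0}$. For a fixed good $\Omega^1$, consider the error $\ip{X-Q_1Q_1^\top\hat X}{\theta^\star}$ of the coarse imputation, applied to every arm regardless of class. It is linear in $X$. By Lemma~\ref{lem:impute}(c) and Fact~\ref{f:lin}, its second moment is at most $C\rho_{k_0}^2/n\le C/(n\tau^2)$. Therefore
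\[
v_1\le\frac{CK}{n\tau^2}+CK\delta_0\le\frac{CL^3}{pt}.
\]

{\bf Frequency of coarse arms.}
The matrix $A_k^{-1/2}\E[\omega_kXX^\top]A_k^{-1/2}$ has rank at most $m$ and norm at most $8/n$. Taking its trace gives $\E[\omega_k\|X\|_{A_k^{-1}}^2]\le8m/n$. By Lemma~\ref{lem:impute}(a) and Markov's inequality,
\[
\PP(\omega_k=1,\ \omega_{k+1}=0)\le\delta_0+\frac{648\,m}{n\tau^2}.
\]
A coarse arm has $\omega_{J+1}=0$. Summing over $k\le J$ gives $\pi_1\le\min\{1,CL^4m/(pt)\}$. Together with the bounds on $v_1$ and $v_2$, this proves the lemma with the indicator replaced by one.

{\bf Large $t$.}
If $t\ge CL^3\chi/(pK)$ for a suitable $C$, then $n\ge1296\chi/\tau^2$. We show by induction that $\omega_k=\gamma_k$ for all $k\le J+1$. If this holds for some $k\le J$, then~\eqref{eq:full} gives
\[
XX^\top\preceq\U\U^\top\preceq\chi\Sigma\preceq(16\chi/n)A_k .
\]
So $9\|X\|_{A_k^{-1}}\le\tau$, and every arm with a good mask passes test $k$. It follows that $\pi_1\le K(J+1)\delta_0$. Since $v_1\le CK$, we obtain $\zeta\le C/T$. \qed

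\section{Epoch Regret: Proof of Theorem~\ref{thm:epoch}}\label{app:epoch}
For a decision set, write $\mu_i=\ip{z_i}\vartheta+\xi_i\in[-1,1]$ for the true mean of arm $i$, and $c_i$ for its class. There are at most $L$ phases and at most $L$ layers per phase.

\subsection{One layer}
Fix a completed layer $\ell$ of phase $h$, and condition on the history before it. The sampled arms are then i.i.d. Let $y$ be a fresh copy of $y_s$. For a nonnegative function $\varphi$, uniform sampling gives
\begin{equation}\label{eq:unif}
\E\sum_{i\in\cL_\ell}\varphi(\bar z_i)=K_\ell\,\E\varphi(y).
\end{equation}
We establish four estimates.

{\bf (i) Average width.}
Let $W_s:=I+\sum_{s'\le s}y_{s'}y_{s'}^\top$ and $a_s:=\min\{1,\|y_s\|^2_{W_{s-1}^{-1}}\}$ for $s\le N$. The elliptical potential inequality~\cite{aps} gives $\sum_sa_s\le2\log\det W\le CmL$. Let $\bar a_s$ be the mean of $a_s$ given the earlier samples. Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\E\exp(\sum_s(\bar a_s/2-a_s))\le1$. So $\sum_s\bar a_s\le2\sum_sa_s+2L$ except with probability $\delta_0$. Also $\bar a_s\ge\E_yw(y)^2$, because $W_{s-1}\preceq W$. Hence
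\begin{equation}\label{eq:width}
\E_yw(y)^2\le CmL/N .
\end{equation}

{\bf (ii) Population covariance.}
Given the first $N$ samples, the matrices $y_sy_s^\top\one\{w(y_s)<1\}$ with $s>N$ are i.i.d.\ and bounded above by $W$. Fact~\ref{f:chernoff} with $\Gamma=W$ gives, except with probability $\delta_0$,
\begin{equation}\label{eq:pop}
N\,\E_y\big[yy^\top\one\{w(y)<1\}\big]\preceq2(V-W)+9LW\preceq9LV .
\end{equation}

{\bf (iii) Bias.}
For $c\in\{1,2\}$, let $u_c:=V^{-1}\sum_sy_s\xi_s$, where the sum is over the samples of class $c$. The matrix $V$ is block diagonal, so $u_c$ is supported on block $c$. If $B$ has these $y_s$ as columns, then $BB^\top\preceq V$, so $B^\top V^{-1}B\preceq I$. This is the contraction used in~\cite{dgj}, and it gives $\|u_c\|_V^2\le\sum_s\xi_s^2$.

Each of the $2N$ samples contributes at most $v_c/K_\ell$ to the mean of this sum. Fact~\ref{f:chernoff} thus gives $\|u_c\|_V^2\le4Nv_c/K_\ell+CL$ except with probability $\delta_0$. We may therefore split $u_c$ into two multiples of itself:
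\begin{equation}\label{eq:split}
u_c=u_c'+u_c'',\qquad\|u_c'\|_V^2\le4Nv_c/K_\ell,\qquad\|u_c''\|_V^2\le CL .
\end{equation}

{\bf (iv) Noise.}
Condition further on the vectors, masks and coins of all rounds from this layer onward. This fixes the $y_s$, the matrix $V$, and the feature $z$ of every arm offered later in the epoch. Each $\eta_s$ remains sub-Gaussian given the earlier noise, because the draws of later rounds are independent of everything up to round $s$. Since $\sum_s(z^\top V^{-1}y_s)^2\le\|z\|_{V^{-1}}^2$, except with probability $TK\delta_0$ all these arms satisfy
\begin{equation}\label{eq:subg}
\Big|z^\top V^{-1}\sum_sy_s\eta_s\Big|\le R\sqrt{2L}\,\|z\|_{V^{-1}} .
\end{equation}

Assume from now on that (i)--(iv) hold in every completed layer. This fails with probability at most $CT^2K\delta_0$.

\subsection{One phase}
For an active arm $i$, use the quantities of the layer at which it retires to define
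\[
b_i:=|\xi_i|+|\ip{z_i}{u'_{c_i}}|\,\one\{w_i<1\},\qquad\bar b_h:=\max_{i\in\cA_h}b_i .
\]
In every decision set offered after phase $h$,
\begin{equation}\label{eq:conf}
|f_i-\mu_i|\le\beta w_i+b_i\qquad\text{for all }i\in\cA_h .
\end{equation}
If $w_i=1$, this holds because $\beta\ge2$. Otherwise $\|z_i\|_{V^{-1}}\le w_i$, and we use
\[
\hat\vartheta-\vartheta=-V^{-1}\vartheta+V^{-1}\sum_sy_s\eta_s+u_1+u_2 .
\]
The inner products of $z_i$ with the first two terms are at most $2w_i$ and $R\sqrt{2L}\,w_i$ in absolute value. Of the last two terms only $u_{c_i}$ contributes, and $|\ip{z_i}{u''_{c_i}}|\le C\sqrt L\,w_i$. Clipping cannot increase the error. This proves~\eqref{eq:conf}.

We next bound the means of $\bar w_h$ and $\bar b_h$ over a fresh decision set. If $i$ retires at layer $\ell$, more than half of the indices in $\cL_\ell$ have width at least $w_i$ at that layer. So $w_i$ is at most twice the average width on $\cL_\ell$. Summing over layers and using~\eqref{eq:unif} and~\eqref{eq:width},
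\begin{equation}\label{eq:wbar}
\E\bar w_h\le CL\sqrt{mL/2^h}.
\end{equation}
By \eqref{eq:unif}, \eqref{eq:pop} and \eqref{eq:split}, each layer satisfies
\[
\E\sum_{i\in\cL_\ell}\ip{\bar z_i}{u_c'}^2\one\{w(\bar z_i)<1\}\le K_\ell\cdot\frac{9L}N\cdot\frac{4Nv_c}{K_\ell}=36Lv_c .
\]
Hence $\E\sum_{i\in\cA_h:\,c_i=c}b_i^2\le CL^2v_c$. A decision set contains an arm of class $c$ with probability at most $\pi_c$. Applying Cauchy--Schwarz to each class gives
\begin{equation}\label{eq:bbar}
\E\bar b_h\le\sum_{c=1}^2\sqrt{\pi_c\cdot CL^2v_c}\le CL\zeta .
\end{equation}

\subsection{From elimination to epoch regret}
Let $\mu^{(h)}:=\max_{i\in\cA_h}\mu_i$. By~\eqref{eq:conf} and the elimination rule, every $i\in\cA_{h+1}$ has
\[
\mu_i\ge\mu^{(h)}-4\beta\bar w_h-2\bar b_h .
\]
We also have $\mu^{(h+1)}\ge\mu^{(h)}-2\bar b_h$. This is immediate if a best arm $i^\star$ of $\cA_h$ survives. If it does not, the arm $j$ with the largest prediction survives, and
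\[
\mu_j\ge f_j-\beta\bar w_h-\bar b_h>f_{i^\star}+\beta\bar w_h-\bar b_h\ge\mu^{(h)}-2\bar b_h .
\]
Only active arms are played. So the regret of a round in phase $h+1$ is at most
\[
\min\Big\{2,\ 4\beta\bar w_h+2\sum_{h'\le h}\bar b_{h'}\Big\}.
\]
Given the history before phase $h+1$, these bounds are i.i.d.\ over its $n_{h+1}\le4L2^h$ rounds. By Fact~\ref{f:chernoff}, \eqref{eq:wbar} and~\eqref{eq:bbar}, except with probability $\delta_0$ their sum is at most
\[
C\beta L^{5/2}\sqrt{m2^h}+CL^2\zeta\,n_{h+1}+CL .
\]
Phase $0$ costs at most $4L$. Phase $h+1$ starts only if $2^h\le t$, and $\sum_hn_{h+1}\le t$. Summing over phases proves the theorem. \qed

\section{Main Regret Analysis: Proof of Theorem~\ref{thm:main}}\label{app:main}
The feature map of an epoch is independent of the decision sets in that epoch. So Lemma~\ref{lem:rep} and Theorem~\ref{thm:epoch} hold in all epochs except with probability $C(TK)^3\delta_0$, which is at most $\delta$ for small $c_0$. The first $J$ rounds cost at most $2L$.

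Consider an epoch with $t=t_e<T$. Its regret is at most $2t$. By the two results, it is therefore at most
\[
C(1+R)L^3\sqrt{mt}+C\min\Big\{t,\ L^4\sqrt{\frac tp},\ \frac{L^6\sqrt m}p\Big\}\one\Big\{t<\frac{CL^3\chi}{pK}\Big\}.
\]
When the indicator equals one, $pt\le CL^3\nu'$ with $\nu':=\min\{pT,\chi/K\}$. The second term is then at most
\[
CL^6\min\{\nu',\sqrt{\nu'},\sqrt m\}/p=CL^6\Psi .
\]
There are at most $L$ epochs, and $\sum_e\sqrt{t_e}\le4\sqrt T$. Summing over epochs and undoing the normalization gives the regret bound.

Each epoch solves $J$ feasibility problems, and each is stopped after the polynomial number of ellipsoid steps that suffices in Step~3 of Appendix~\ref{app:refine}. All other work consists of linear algebra and sorting on objects of polynomial size. \qed

\section{Proof of the Lower Bound}\label{app:lower}
Choose disjoint blocks $B_1,\dots,B_m\subseteq[d]$ of size $b:=\lceil\Lambda/p\rceil$. For signs $\sigma\in\{\pm1\}^d$, let $u_l$ have entries $\sigma_j/\sqrt b$ on $B_l$ and zeros elsewhere. The $u_l$ are orthonormal, and their span has $\alpha=1/b\le p/\Lambda$. An arm $\pm u_l$ is said to have \emph{type} $l$. In both parts we bound the average regret under a prior on $\mathfrak I$.

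\subsection{The cost of missingness: part (a)}
{\bf Hard distribution.}
Draw $\sigma$ uniformly. Recall that $\nu=\min\{pT,m,\chi/K\}$, and set
\[
k:=\max\{1,\lfloor\nu\rfloor\},\qquad\lambda:=\min\Big\{\frac1{\nu K},\frac12\Big\},\qquad\gamma:=\frac1{4kK},\qquad\Delta:=\frac1{\sqrt k}.
\]
Then $k\le m$, $\lambda\ge1/\chi$ and $1/(2K)\le k\lambda\le1/2$. In particular $\gamma\le\lambda/2$.

For $l\le k$, an arm equals $u_l$ with probability $\gamma$ and $-u_l$ with probability $\lambda-\gamma$. For $l>k$, it equals $u_l$ with probability $1/(2m)$. With the remaining probability it is zero. Let $\theta^\star:=\Delta\sum_{l\le k}u_l$. The nonzero covariance eigenvalues are $\lambda$ or $1/(2m)$, so the instance belongs to $\mathfrak I$.

{\bf The oracle's reward.}
Call an arm positive or negative if its mean is $\Delta$ or $-\Delta$. An arm is positive with probability $1/(4K)$. So a decision set contains a positive arm with probability at least $1-e^{-1/4}$. All its arms are negative with probability at most $(\frac12-\frac1{4K})^K\le9/64$. The oracle's expected reward is thus at least $\Delta(1-e^{-1/4}-9/64)\ge\Delta/16$.

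{\bf The learner's reward.}
Consider an arm $\varepsilon u_l$ in round $t$, with $l\le k$ and $\varepsilon\in\{\pm1\}$. Let $O$ be its set of observed coordinates in $B_l$. Call the arm \emph{isolated} if no other arm of type $l$ in rounds $1,\dots,t$ has an observed coordinate in $O$. This depends only on types and masks.

For an isolated arm, condition on all types, masks, noise variables and coins, on the signs of all other arms, and on $(\sigma_j)_{j\notin O}$. Mean rewards do not depend on $\sigma$. So the only input to the choice in round $t$ that is still random is $(\varepsilon\sigma_j)_{j\in O}$, and this vector is independent of $\varepsilon$. Since $\varepsilon=1$ with conditional probability $\gamma/\lambda\le1/2$, isolated arms contribute at most zero to the learner's expected reward.

That reward is therefore at most $\Delta$ times the probability that round $t$ has a positive arm that is not isolated. The expected number of positive arms is $1/4$. Any other arm has the same type and an overlapping mask with probability at most $\lambda bp^2$. Using $K\lambda\le1/\nu$ and $bp\le2\Lambda$, the probability in question is at most
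\[
\tfrac14\,tK\lambda bp^2\le\frac{t\Lambda p}{2\nu}.
\]
This is at most $1/32$ for $t\le t_0:=\nu/(16\Lambda p)$, and $t_0\le T$. Each such round has expected regret at least $\Delta/32$. Regret is nonnegative in the remaining rounds, and $\nu\Delta\ge\min\{\nu,\sqrt\nu\}$. Hence
\[
\E R_T\ge\frac{\lfloor t_0\rfloor\Delta}{32}\ge\frac\Psi{512\Lambda}-\frac1{32}.
\]

\subsection{The cost of reward learning: part (b)}
This part is a standard change-of-measure argument, adapted to i.i.d.\ arms. Fix $\sigma$ and reveal all coordinates, which can only help the learner. Let the arms be uniform on $\{\pm u_1,\dots,\pm u_m\}$, so that $\lambda_m=1/m$. Set
\[
g:=\min\{K,m\},\qquad\pi:=\frac1{2g},\qquad\Delta:=\frac1{64}\sqrt{\frac mT}.
\]
Let $\theta^\star=\sum_l\theta_lu_l$, where the $\theta_l$ are independent, equal $\pm\Delta$ with probability $\pi/2$ each, and are zero otherwise. Since $T\ge m^2$, we have $\|\theta^\star\|\le1$.

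{\bf The oracle's reward.}
Let $\mu_1,\dots,\mu_K$ be the means in one round. Each equals $\Delta$ with probability $\pi/2$. Two given means both equal $\Delta$ with probability at most $\frac\pi4(\frac1m+\pi)$. Bonferroni's inequality over $g':=\min\{K-1,m\}\in[g/2,g]$ arms gives
\[
\PP(\mu_i=\Delta\text{ for some }i\ge2)\ge\frac{g'\pi}2\Big(1-\frac{g'}4\Big(\frac1m+\pi\Big)\Big)\ge\frac1{16}.
\]
Given $\theta^\star$ and the other arms, $\mu_1$ is symmetric. Hence $\E\max_i\mu_i=\E[\max_i\mu_i-\mu_1]\ge\Delta/32$.

{\bf The learner's reward.}
Fix $t$ and let $a_l:=\ip{X_{t,i_t}}{u_l}$. Let $N_l$ count the plays of type $l$ over all $T$ rounds. Write $\E_{l,+}$, $\E_{l,-}$ and $\E_{l,0}$ for expectation given $\theta_l=\Delta$, $-\Delta$ and $0$.

The mean of $a_l$ given the history before round $t$ is a function of that history alone. It is at most $g/m$ in absolute value, because type $l$ is offered with probability at most $g/m$. By convexity and the chain rule, the KL divergence from the law of the history under $\theta_l=0$ to its law under $\theta_l=\pm\Delta$ is at most $\Delta^2\E_{l,0}N_l/2$. Also $\E_{l,0}N_l\le2\E N_l$, since $\PP(\theta_l=0)\ge1/2$. Pinsker's inequality now gives
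\[
|\E_{l,\pm}a_l-\E_{l,0}a_l|\le\frac gm\Delta\sqrt{2\E N_l}.
\]
Since $\sum_lN_l=T$, the learner's expected reward in round $t$ is
\[
\frac{\pi\Delta}2\sum_l(\E_{l,+}a_l-\E_{l,-}a_l)\le\frac{\Delta^2}{2m}\sqrt{2mT}\le\frac\Delta{64}.
\]
Therefore $\E R_T\ge T\Delta/64=\sqrt{mT}/4096$.

For $T\ge m^2$, part (b) bounds the supremum below by $1/4096$. This absorbs the constant $1/32$ in part (a) and gives the last claim of Theorem~\ref{thm:lower}. \qed

\end{document}
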